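# SHARP GLOBAL RATES FOR THE JACOBIAN SMOOTHING METHOD ON SMOOTH COMPLEMENTARITY PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Pieper proved that every accumulation point of their Jacobian smoothing method is a stationary point of the Fischer-Burmeister merit function $\Psi$. We determine the rate behind this theorem, for the unchanged method and without monotonicity or regularity assumptions. Suppose that $F:\mathbb R^n\to\mathbb R^n$ has Lipschitz derivatives up to order $r-1\ge1$ around a box containing the starting point, and that the parameter $p$ of the method lies in $(2,4]$. Then the number of iterates in the box with $\|\nabla\Psi\|\ge\varepsilon$ is $O(\varepsilon^{-a})$, where $a=\min\{2,1+\frac{n-1}{r-1}\}$ and the constant depends on $n$. For $r>n$ this improves the bound $O(\varepsilon^{-2})$ known for Newton-type methods. The new bound is attained, up to a logarithmic factor if $r=n$. We also show that the whole sequence converges if it has an accumulation point and $F$ is analytic or definable. Finally, for $r\ge3$ and bounded level sets, a variant using second derivatives achieves the exponent $\frac23+\frac{4n}{3(r-1)}$.

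**Key Words:** Nonlinear complementarity problem, Jacobian smoothing, global convergence, worst-case complexity, quantitative Morse-Sard theorem.

## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
For $\mu\ge0$, put
$$\varphi_\mu(a,b):=\sqrt{a^2+b^2+2\mu}-a-b,\qquad \Phi_\mu(x):=\big(\varphi_\mu(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi_\mu:=\tfrac12\|\Phi_\mu\|^2,$$
and omit the index when $\mu=0$. Then $\varphi$ is the Fischer-Burmeister function [9], and the solutions of NCP($F$) are the zeros of $\Phi$. The merit function $\Psi$ is continuously differentiable, but it need not be twice differentiable, even for affine $F$. Three kinds of global results are relevant to this paper.

**Subsequential Convergence:** Jacobian smoothing, introduced by Chen, Qi and Sun [7], computes directions from $\Phi_\mu'(x)d=-\Phi(x)$. Kanzow and Pieper [12] added a gradient step and obtained a method that applies to every $F$. Their main global result [12, Theorem 5.8] states that all accumulation points of the iterates $x^k$ are stationary for $\Psi$. Equivalently,
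$$N(\varepsilon):=\#\{k\mid x^k\in B,\ \|\nabla\Psi(x^k)\|\ge\varepsilon\}\tag{1}$$
is finite for every box $B$ and every $\varepsilon>0$. Their proof gives no bound on this number.

**Convergence of the Whole Sequence:** In [12], this is shown when an isolated solution is an accumulation point. For descent methods, isolatedness can be replaced by the Kurdyka-Łojasiewicz inequality [13, 1, 2]. That theory does not cover the method of [12], whose Newton steps satisfy no angle condition and may increase $\Psi$.

**Complexity Bounds:** Ueda and Yamashita [16] proved that a Levenberg-Marquardt method reaches $\|\nabla\Psi\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations. We know of no smaller published exponent for a Newton-type method on general smooth complementarity problems. In unconstrained minimization, such bounds can be refined to $o(\varepsilon^{-2})$ for a fixed objective [10]. The exponent 2 is sharp, but the standard examples use unbounded iterates [6] or a dimension growing with $1/\varepsilon$ [5]. For fixed $n$, grid-based methods on a box achieve the exponents $2n/(n+2)$ [17] and $(n-1)/2$ [11]. Methods built on high-order models benefit from additional smoothness of the objective [3, 20], which $\Psi$ does not have.

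We show that the method of [12] benefits from the smoothness of $F$, although it evaluates only $F$ and $F'$. Let $F$ have Lipschitz derivatives up to order $r-1\ge1$ around $B$, let $x^0\in B$, and let the parameter $p$ of the method lie in $(2,4]$; the implementation in [12] uses $p=2.1$. Our main result, Theorem 5.4, is
$$N(\varepsilon)=O(\varepsilon^{-a}),\qquad a:=\min\Big\{2,\ 1+\frac{n-1}{r-1}\Big\}.\tag{2}$$
For $F\in C^\infty$, every exponent above 1 is therefore valid. Theorem 6.3 shows that $a$ is the exact worst-case exponent of the method for all $n\ge1$ and $r\ge2$. We are not aware of such a result even for steepest descent.

Two further results complement (2). For every continuously differentiable $F$, the Newton steps have finite total length. This yields convergence of the whole sequence for analytic or definable $F$ whenever there is an accumulation point (Theorem 5.2). For $r\ge3$ and bounded level sets, a variant using second derivatives has an exponent that tends to $2/3$ as $r\to\infty$ (Theorem 7.3). Unlike the bound in [16], our bounds have constants that grow rapidly with $n$, so they are statements about fixed dimension.

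Several ideas are borrowed. Covering nearly critical values by means of polynomial approximation is due to Yomdin [19]. Controlling gradient trajectories through the values of the function goes back to Łojasiewicz and Kurdyka [13]. Our lower bound combines a winding valley, as used by Vavasis [17], with the mechanism of Whitney's example [18].

Section 2 collects background material, and Section 3 estimates the set of nearly stationary values of $\Psi$. Section 4 recalls the algorithm and constructs a Lyapunov sequence. Sections 5 and 6 contain the convergence results and the lower bounds. Section 7 treats the second-order variant, and Section 8 closes with some remarks.

As to notation, $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa:=\sqrt{2n}$. We fix an integer $r\ge2$ and numbers $R,M>0$, and set $B:=[-R,R]^n$ and $B^+:=[-R-1,R+1]^n$. The class $\mathcal F_r=\mathcal F_r(R,M)$ consists of all $C^1$ maps $F$ whose partial derivatives of orders $0,\dots,r-1$ exist on $B^+$ and are bounded and Lipschitz there with constant $M$. The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $n,r,R,M$ and the parameters of the algorithm.

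## 2 Preliminaries

By [12, Corollary 2.4],
$$\|\Phi_{\mu_1}(x)-\Phi_{\mu_2}(x)\|\le\kappa|\sqrt{\mu_1}-\sqrt{\mu_2}|\qquad(\mu_1,\mu_2\ge0).\tag{3}$$
We have $\Psi_\mu(x)=\sum_i\psi(x_i,F_i(x),\sqrt{2\mu})$, where
$$\psi(a,b,\nu):=\tfrac12\big(\sqrt{a^2+b^2+\nu^2}-a-b\big)^2.$$
This function is semialgebraic, positively homogeneous of degree two and smooth away from the origin. Hence it has a globally Lipschitz gradient, and its third derivatives at $z\neq0$ are $O(1/\|z\|)$. Since $\varphi$ is Lipschitz, we also have $\|\nabla_{(a,b)}\psi(a,b,0)\|\le C|\varphi(a,b)|$. The chain rule gives the following facts.

**Lemma 2.1.** *The gradient $\nabla\Psi_\mu(x)$ is continuous in $(x,\mu)\in\mathbb R^n\times[0,\infty)$. If $F\in\mathcal F_r$, then it is bounded and Lipschitz in $(x,\sqrt\mu)$ for $x\in B^+$ and bounded $\mu$, uniformly in $F$. Moreover, $\|\nabla\Psi(x)\|\le C\|\Phi(x)\|$ on $B^+$.*

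The next result is Kurdyka's inequality [13], in the form used in [2]. It applies because $\Psi$ is $C^1$ and, under either hypothesis, definable on bounded boxes.

**Proposition 2.2.** *Let $F$ be real analytic or definable in an o-minimal structure, and let $x^*\in\mathbb R^n$. Then there are a ball $U$ around $x^*$, a number $\delta>0$ and a continuous concave function $\chi$ on $[0,\delta)$, with $\chi(0)=0$ and a positive continuous derivative on $(0,\delta)$, such that*
$$\chi'(\Psi(x)-\Psi(x^*))\,\|\nabla\Psi(x)\|\ge1$$
*for all $x\in U$ with $0<\Psi(x)-\Psi(x^*)<\delta$.*

We also need a standard property of semialgebraic families, cf. [19].

**Proposition 2.3.** *Let $A\subseteq\mathbb R^m\times\mathbb R^n$ be semialgebraic, and let $g_1,\dots,g_l$ be polynomials on $\mathbb R^m\times\mathbb R^n$. There is a number $K$ such that every fibre $A_\xi$ is a union of at most $K$ pieces with the following property. Any two points of a piece are joined by a continuous path $\pi:[0,1]\to A_\xi$, and $[0,1]$ splits into at most $K$ intervals in whose interiors $\pi$ is $C^1$ and all $g_j(\xi,\pi(\cdot))$ are monotone.*

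**Proof.** We use cell decomposition, the monotonicity theorem and uniform finiteness [8, Chapters 3 and 7]. Decompose $A$ into cells. The nonempty fibres of a cell are homeomorphic images of a cube $(0,1)^d$ under a map that is semialgebraic jointly with $\xi$. The images of line segments form a semialgebraic family of paths.

Call a parameter value regular for such a path if, near this value, the path is $C^1$ and the derivative of each $g_j(\xi,\pi(\cdot))$ has constant sign. Each path has finitely many other parameter values. By uniform finiteness, their number is bounded over the family. □

Our last tool is Whitney's extension theorem [15, Chapter VI, Theorem 4].

**Proposition 2.4.** *Let $X\subseteq\mathbb R^n$ be closed, let $f_0$ be smooth near $X$, and let $P_y$ be its Taylor polynomial of degree $r-1$ at $y$. Suppose that*
$$|\partial^\beta f_0(x)|\le L,\qquad|\partial^\beta(f_0-P_y)(x)|\le L\|x-y\|^{r-|\beta|}$$
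*for all $x,y\in X$ and $|\beta|\le r-1$. Then some $f\in C^{r-1}(\mathbb R^n)$ has the same derivatives of orders $0,\dots,r-1$ as $f_0$ on $X$, and these derivatives are bounded and Lipschitz on $\mathbb R^n$ with constant $C(n,r)L$.*

## 3 Nearly Stationary Values

The quantitative Morse-Sard theorem [19] cannot be applied to $\Psi$ with smoothness order $r$. We obtain its conclusion by approximating $F$ and leaving $\psi$ intact.

For a polynomial map $P$, let $\Psi^P_\mu$ be the merit function formed with $P$ in place of $F$. Let $F\in\mathcal F_r$, let $Q\subseteq B^+$ be a cube of side at most $s\le1$, and let $P$ be the Taylor polynomial of $F$ of degree $r-1$ at its centre. On $Q$,
$$\|F-P\|\le Cs^r,\qquad\|F'-P'\|\le Cs^{r-1}.\tag{4}$$
As $\nabla\psi$ is Lipschitz, it follows for bounded $\mu$ that
$$|\Psi_\mu-\Psi_\mu^P|\le Cs^r,\qquad\|\nabla\Psi_\mu-\nabla\Psi^P_\mu\|\le Cs^{r-1}\quad\text{on }Q.\tag{5}$$

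**Proposition 3.1.** *Let $F\in\mathcal F_r$, $\omega>0$ and $s\in(0,1]$. Assume that $s^{r-1}\le\omega$, or that $F$ is a polynomial of degree less than $r$. Then*
$$\{\Psi(x)\mid x\in B,\ \|\nabla\Psi(x)\|\le\omega\}$$
*is covered by at most $Cs^{-n}$ intervals of length $C\omega s$.*

**Proof.** Divide $B$ into at most $Cs^{-n}$ cubes of side at most $s$. Consider one cube $Q$ and its Taylor polynomial $P$. By (5), or because $P=F$, the relevant points of $Q$ belong to
$$\{x\in Q\mid\|\nabla\Psi^P(x)\|\le\omega'\},\qquad\omega':=C\omega.$$
This set is a fibre of one semialgebraic family, depending only on $n$ and $r$. The parameters are $Q$, $\omega'$ and the coefficients of $P$.

Apply Proposition 2.3 with the coordinate functions as the $g_j$. The resulting paths have length at most $nKs$, so $\Psi^P$ varies by at most $nKs\omega'$ on each of the $K$ pieces. Replacing $\Psi^P$ by $\Psi$ adds at most $Cs^r\le C\omega s$ in the first case, and nothing in the second. □

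## 4 Algorithm

We restate Algorithm 4.1 of [12]. The positive threshold $\bar\mu$ is defined in [12, Proposition 3.4]. It matters only for local convergence, and we do not use its value.

**Algorithm 4.1.** *(Jacobian Smoothing Method of [12])*

**(S.0)** Select $x^0\in\mathbb R^n$, $\lambda,\alpha,\eta,\rho\in(0,1)$, $\gamma>0$, $0<\sigma<\frac12(1-\alpha)$ and $p>2$. Put $\beta_0:=\|\Phi(x^0)\|$, $\mu_0:=(\alpha\beta_0/(2\kappa))^2$ and $k:=0$.

**(S.1)** Terminate if $\nabla\Psi(x^k)=0$.

**(S.2)** Try to compute $d^k$ from $\Phi'_{\mu_k}(x^k)d=-\Phi(x^k)$. Accept it as a *Newton step* if
$$\rho\|d^k\|^p\le\|\Phi(x^k)\|^2.\tag{6}$$
If the system has no solution or (6) fails, take the *gradient step* $d^k:=-\nabla\Psi(x^k)$.

**(S.3)** Put $x^{k+1}:=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\lambda,\lambda^2,\dots\}$ with
$$\begin{aligned}\Psi_{\mu_k}(x^k+td^k)&\le\Psi_{\mu_k}(x^k)-2\sigma t\Psi(x^k)&&\text{(Newton step)},\\ \Psi(x^k+td^k)&\le\Psi(x^k)-\sigma t\|d^k\|^2&&\text{(gradient step)}.\end{aligned}$$

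**(S.4)** If $\|\Phi(x^{k+1})\|\le\max\{\eta\beta_k,\alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\mu_k}(x^{k+1})\|\}$, put $\beta_{k+1}:=\|\Phi(x^{k+1})\|$ and pick
$$0<\mu_{k+1}\le\min\Big\{\Big(\frac{\alpha\beta_{k+1}}{2\kappa}\Big)^2,\frac{\mu_k}4,\bar\mu(x^{k+1},\gamma\beta_{k+1})\Big\}.$$
Otherwise keep $\beta_{k+1}:=\beta_k$. In this case put $\mu_{k+1}:=\mu_k$ after a Newton step, and after a gradient step pick
$$0<\mu_{k+1}\le\min\Big\{\Big(\frac{\alpha\|\Phi(x^{k+1})\|}{2\kappa}\Big)^2,\Big(\frac{\|\Phi(x^k)\|-\|\Phi(x^{k+1})\|}{2\kappa}\Big)^2,\frac{\mu_k}4\Big\}.$$

**(S.5)** Increase $k$ by one and go to (S.1).

Condition (6) is condition (15) of [12], simplified by means of the linear system. We consider infinite runs. For a finite run, the estimates below apply to all steps but the last, which does not affect the complexity bounds.

Write $\theta_k:=\|\Phi(x^k)\|$. By [12, Lemma 4.2 and Theorem 4.3], the algorithm is well-defined and
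$$\|\Phi(x^k)-\Phi_{\mu_k}(x^k)\|\le\alpha\theta_k.\tag{7}$$

The two kinds of steps decrease different functions. To treat them together, we modify a quantity from the proof of [12, Proposition 5.4] and set
$$E_k:=\|\Phi_{\mu_k}(x^k)\|+3\kappa\sqrt{\mu_k},\qquad V_k:=\tfrac12E_k^2.$$
Let $j(k)$ be the number of gradient steps before iteration $k$, and let $c_0:=1+2\alpha/\eta$.

**Lemma 4.2.** *For every continuously differentiable $F$, the following statements hold:*

*(a) $\theta_k\le E_k\le c_0\theta_k$.*

*(b) $V_k-V_{k+1}\ge\sigma t_k\|\nabla\Psi(x^k)\|^2$ for a gradient step.*

*(c) $V_k-V_{k+1}\ge\frac{\sigma}{2c_0}t_kV_k$ for a Newton step.*

*(d) $V_k\le9\Psi(x^0)$ and $0\le V_k-\Psi(x^k)\le12\Psi(x^0)\,2^{-j(k)}$.*

**Proof.** By (3),
$$\theta_k+2\kappa\sqrt{\mu_k}\le E_k\le\theta_k+4\kappa\sqrt{\mu_k}.\tag{8}$$

(a) Step (S.4) maintains $\kappa\sqrt{\mu_k}\le\alpha\beta_k/2$ and $\theta_k\ge\eta\beta_k$. Insert these inequalities into (8).

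(b) After a gradient step, $\sqrt{\mu_{k+1}}\le\frac12\sqrt{\mu_k}$. Thus (8) gives $E_k-E_{k+1}\ge\theta_k-\theta_{k+1}\ge0$. Together with (a), this implies $V_k-V_{k+1}\ge\Psi(x^k)-\Psi(x^{k+1})$. Now use (S.3).

(c) By (3) and $\mu_{k+1}\le\mu_k$, we have $E_{k+1}\le\|\Phi_{\mu_k}(x^{k+1})\|+3\kappa\sqrt{\mu_k}$. Hence (S.3) and (7) yield
$$E_k-E_{k+1}\ge\frac{\Psi_{\mu_k}(x^k)-\Psi_{\mu_k}(x^{k+1})}{\|\Phi_{\mu_k}(x^k)\|}\ge\frac{\sigma t_k\theta_k}{2}.$$
Multiply by $(E_k+E_{k+1})/2\ge E_k/2$ and use (a).

(d) By (b), (c) and (8), $E_k\le E_0\le3\theta_0$. Therefore
$$0\le V_k-\Psi(x^k)\le(E_k-\theta_k)E_0\le12\kappa\sqrt{\mu_k}\,\theta_0.$$
It remains to note that $\kappa\sqrt{\mu_k}\le2^{-j(k)}\theta_0/2$. □

## 5 Global Convergence

We first record what a rejected Newton stepsize implies.

**Lemma 5.1.** *If $k$ is a Newton step with $t_k<1$, then some $\xi^k$ on the segment from $x^k$ to $x^k+\lambda^{-1}t_kd^k$ satisfies*
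$$\|\nabla\Psi_{\mu_k}(\xi^k)-\nabla\Psi_{\mu_k}(x^k)\|\,\|d^k\|\ge(1-\alpha-\sigma)\theta_k^2.$$

**Proof.** By (7), $\nabla\Psi_{\mu_k}(x^k)^Td^k=-\Phi_{\mu_k}(x^k)^T\Phi(x^k)\le-(1-\alpha)\theta_k^2$. Since $t_k/\lambda$ was rejected, the mean value theorem gives $\xi^k$ with $\nabla\Psi_{\mu_k}(\xi^k)^Td^k>-\sigma\theta_k^2$. Subtract the two inequalities. □

We can now treat convergence of the whole sequence. Parts (a) and (b) need no boundedness assumption.

**Theorem 5.2.** *Let $F$ be continuously differentiable, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 4.1.*

*(a) The sum of $\|x^{k+1}-x^k\|$ over all Newton steps is at most $C\Psi(x^0)^{1/p}$, where $C$ depends only on the parameters in (S.0).*

*(b) If there are only finitely many gradient steps, then $\{x^k\}$ converges to a solution of NCP($F$).*

*(c) If $F$ is real analytic or definable in an o-minimal structure and $\{x^k\}$ has an accumulation point, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a stationary point of $\Psi$.*

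**Proof.** (a) By (6), $\|d^k\|\le(2V_k/\rho)^{1/p}$. Lemma 4.2 (c) and the concavity of $v\mapsto v^{1/p}$ give
$$t_k\|d^k\|\le CV_k^{1/p-1}(V_k-V_{k+1})\le Cp\,(V_k^{1/p}-V_{k+1}^{1/p}).$$
Since $V_k$ decreases at every step and $V_0\le9\Psi(x^0)$, summation proves the claim.

(b) By (a), the sequence has a limit $x^*$. Suppose that $\Psi(x^*)>0$. Then Lemma 4.2 (c) forces $t_k\to0$. The directions are bounded, so $\xi^k-x^k\to0$ in Lemma 5.1. By Lemma 2.1 and uniform continuity on compact sets, the left-hand side in Lemma 5.1 tends to zero. The right-hand side does not, a contradiction.

(c) By (b), we may assume that there are infinitely many gradient steps. Let $x^*$ be an accumulation point, and put
$$v_k:=V_k-\Psi(x^*),\qquad e_k:=V_k-\Psi(x^k).$$
Lemma 4.2 shows that $e_k\to0$ and that $v_k$ decreases strictly to zero. Take $U,\delta,\chi$ from Proposition 2.2, and consider a gradient step with $x^k\in U$ and $v_k<\delta$.

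Case 1: $e_k\le v_k/2$. Then $v_k/2\le\Psi(x^k)-\Psi(x^*)<\delta$, so $\chi'(v_k/2)\|\nabla\Psi(x^k)\|\ge1$. By Lemma 4.2 (b) and concavity,
$$\sigma\|x^{k+1}-x^k\|\le\chi'(v_k/2)(v_k-v_{k+1})\le2\big(\chi(v_k/2)-\chi(v_{k+1}/2)\big).$$

Case 2: $e_k>v_k/2$. Since $t_k\le1$, Lemma 4.2 (b) and (d) give
$$\sigma\|x^{k+1}-x^k\|^2\le v_k\le24\Psi(x^0)2^{-j(k)}.$$

Different gradient steps have different values of $j(k)$, so the step lengths are summable in both cases. Together with (a), the steps starting in $U$ have finite total length.

Choose $k_0$ such that both $\|x^{k_0}-x^*\|$ and the tail of this sum from $k_0$ on are less than half the radius of $U$. By induction, all later iterates lie in $U$. Hence the sequence has finite length and converges to $x^*$. This point is stationary by [12, Theorem 5.8]. □

For the rate, we need lower bounds on the stepsizes.

**Lemma 5.3.** *Let $F\in\mathcal F_r$ and $x^0,x^k\in B$. Then*
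$$V_k-V_{k+1}\ge\begin{cases}c\,\|\nabla\Psi(x^k)\|^2&\text{for a gradient step},\\ c\,V_k^{2-2/p}&\text{for a Newton step}.\end{cases}$$

**Proof.** The quantities $\mu_k$, $V_k$ and $\|d^k\|$ are at most $C$. If $t_k=1$ or $t_k\|d^k\|>\lambda$, then $t_k\ge c$, and Lemma 4.2 gives the claim.

Otherwise the last rejected trial point lies in $B^+$, where Lemma 2.1 applies. For a gradient step, rejection and the mean value theorem give $(1-\sigma)\|d^k\|^2\le Ct_k\|d^k\|^2$, so $t_k\ge c$. For a Newton step, Lemma 5.1, (6) and Lemma 4.2 (a) give
$$t_k\ge c\,\theta_k^2/\|d^k\|^2\ge c\,\theta_k^{2-4/p}\ge c\,V_k^{1-2/p}.$$
Lemma 4.2 (b) and (c) complete the proof. □

The main result follows. Recall $N(\varepsilon)$ and $a$ from (1) and (2).

**Theorem 5.4.** *Let $F\in\mathcal F_r$ with $r\ge2$, and let Algorithm 4.1 start in $B$. Then, for all $\varepsilon\in(0,1]$,*
$$N(\varepsilon)\le C\big(\varepsilon^{-a}+\varepsilon^{-(2-4/p)}\big).$$
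*In particular, $N(\varepsilon)\le C\varepsilon^{-a}$ if $p\le4$. If $F$ is a polynomial of degree less than $r$, then $a$ may be replaced by $1$.*

**Proof.** We consider only the indices counted in (1).

(a) *Newton steps.* By Lemmas 2.1 and 4.2 (a), these indices satisfy $V_k\ge c\varepsilon^2$. By Lemma 5.3 and monotonicity of $V_k$, at most $1+Cv^{-(1-2/p)}$ of them have $V_k\in[v,2v)$. Summing over dyadic $v$ between $c\varepsilon^2$ and $C$ gives at most $C\varepsilon^{-(2-4/p)}$ Newton steps.

(b) *Gradient steps, first bound.* Each of them lowers $V_k$ by at least $c\varepsilon^2$, so there are at most $C\varepsilon^{-2}$.

(c) *Gradient steps, second bound.* Discard the first $C\log(2/\varepsilon)$ gradient steps of the run. By Lemma 4.2 (d), the remaining ones satisfy
$$0\le V_k-\Psi(x^k)\le\varepsilon^2.\tag{9}$$
Group them according to
$$\omega\le\|\nabla\Psi(x^k)\|<2\omega,\qquad\omega=\varepsilon,2\varepsilon,4\varepsilon,\dots$$
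Only values $\omega\le C$ occur. Fix a group and set $s:=\min\{1,\omega^{1/(r-1)}\}$, or $s:=1$ in the polynomial case. In either case $\omega\le Cs$.

By Lemma 5.3 and monotonicity, the values $V_k$ in the group are at least $c\omega^2$ apart. By Proposition 3.1 and (9), they lie in at most $Cs^{-n}$ intervals of length $C\omega s+\varepsilon^2\le C\omega s$. The group therefore has at most
$$Cs^{-n}\Big(1+\frac s\omega\Big)\le\frac{Cs^{1-n}}\omega$$
members. This is at most $C\omega^{-1-(n-1)/(r-1)}$, or $C/\omega$ in the polynomial case. Summing the geometric series in $\omega$ and adding the discarded steps proves the theorem. □

## 6 Lower Bounds

We construct a long valley of slope about $\varepsilon$ inside a fixed box. To keep the derivatives bounded, parts of the valley at very different heights must be kept apart. We achieve this by stretching a Hilbert curve. The constants in Lemmas 6.1 and 6.2 depend only on $n$ and $r$.

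Consider the lattice $\{0,\dots,2^m-1\}^n$. A *block of level $i$* is a product of $n$ sets of the form $\{l2^i,\dots,(l+1)2^i-1\}$. The discrete Hilbert curve (see, e.g., [4]) visits every lattice point once, moves along lattice edges, and visits the points of each block consecutively.

On each coordinate axis, say that the gap between $l-1$ and $l$ has *level $i$* if $2^i$ is the largest power of two dividing $l$. Stretch every gap of level $i$ to length $2^{in/r}$. The Hilbert curve becomes a polygonal path $\Pi_m\subseteq[0,S_m]^n$, where
$$S_m=\sum_{i=0}^{m-1}2^{m-1-i}2^{in/r}\asymp\begin{cases}2^m,&r>n,\\ m2^m,&r=n,\\2^{mn/r},&r<n.\end{cases}\tag{10}$$
Distinct blocks of level $i$ are now at distance at least $2^{in/r}$.

**Lemma 6.1.** *The length of $\Pi_m$ between any two of its points $z,z'$ is at most $2\|z-z'\|+C\|z-z'\|^r$.*

**Proof.** (a) Suppose first that $z,z'$ are distinct vertices. Let $j+1$ be the level of the smallest block containing both. Then $\|z-z'\|\ge2^{jn/r}$, and the path between them stays in this block.

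An edge across a gap of level $i$ joins two consecutively visited blocks of level $i$. Our block therefore contains at most $2^{(j+1-i)n}$ such edges. As $r>1$, the length in question is at most
$$\sum_{i=0}^j2^{(j+1-i)n}2^{in/r}\le C2^{jn}\le C\|z-z'\|^r.$$

(b) The assertion is clear for points on a common edge, so let $z,z'$ lie on different edges $e,e'$. We claim that an endpoint of $e$ is within distance $\|z-z'\|$ of $z$.

Let $e$ cross a gap of level $i$ in coordinate $l$. If $z'_l$ is outside this open gap, the claim is immediate. Otherwise $e'$ is parallel to $e$ and crosses the same gap. The path passes between two given blocks of level $i$ at most once. Hence $e$ and $e'$ are separated, in another coordinate, by a gap of level at least $i$. So $\|z-z'\|$ is at least the length of $e$, and the claim follows.

The same holds for $z'$ and $e'$. The two vertices obtained are at most $3\|z-z'\|$ apart, and (a) finishes the proof. □

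**Lemma 6.2.** *There is $\delta_0>0$ with the following property. Let $\delta\in(0,\delta_0]$, $m\ge4$, $w:=1/S_m$ and $0<2\varepsilon\le\delta w^{r-1}$. Then there are a point $x^0$ and a function $f:\mathbb R^n\to\mathbb R$ such that:*

*(a) The derivatives of $f$ of orders $0,\dots,r-1$ are bounded and Lipschitz with constant $C\delta$.*

*(b) The iterates $x^{k+1}=x^k-\nabla f(x^k)$ satisfy $x^k\in[1,4]^n$ and $\varepsilon\le\|\nabla f(x^k)\|\le6\varepsilon$ for all $k\le c\,2^{mn}w/\varepsilon$.*

**Proof.** Round each corner of $\Pi_m$, within distance $1/4$ of the vertex, by a congruent copy of one fixed smooth planar arc. This gives a smooth embedded curve $\Gamma:[0,\ell]\to\mathbb R^n$, parametrized by arclength, with $\ell\ge(2^{mn}-1)/2$.

Disjoint edges of $\Pi_m$ are at least $1$ apart. Hence the part of $\Gamma$ in any ball of radius $1/8$ is congruent to a part of one fixed curve, namely a rounded right angle. Consequently there is $\varrho\in(0,1/8)$, independent of $m$, such that $(s,v)$ are smooth coordinates on the tube
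$$T:=\{\Gamma(s)+v\mid0<s<\ell,\ v\perp\Gamma'(s),\ \|v\|<2\varrho\},$$
with derivatives of orders $1,\dots,r$ bounded by $C$. In these coordinates,
$$\nabla s=\frac{\Gamma'(s)}{1-v^T\Gamma''(s)},\qquad\nabla\big(\tfrac12\|v\|^2\big)=v\perp\nabla s.$$
Decreasing $\varrho$, we may assume $\frac12\le\|\nabla s\|\le2$. Define
$$g:=-s+\tfrac12\|v\|^2,\qquad T_0:=\{z\in T\mid1\le s\le\ell-1,\ \|v\|\le\varrho\}.$$
Then $\frac12\le\|\nabla g\|\le3$, and a ball of fixed radius $c_1$ around any point of $T_0$ lies in $T$.

Points of $T$ are within distance $1$ of $\Pi_m$, and rounding changes lengths by at most a constant factor and an additive constant. Lemma 6.1 therefore gives
$$|g(z)-g(z')|\le C(1+\|z-z'\|)^r\qquad(z,z'\in T_0).\tag{11}$$

(a) Put $\bar x:=(2,\dots,2)^T$, $X:=\bar x+wT_0\subseteq[1,4]^n$ and
$$f_0(x):=2\varepsilon w\,g\big((x-\bar x)/w\big).$$
The derivatives of $f_0$ of order $j$, $1\le j\le r$, are at most $C\delta w^{r-j}$. By (11) and $g(\Gamma(1))=-1$, we also have $|f_0|\le C\delta$ on $X$.

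We check the remainder condition of Proposition 2.4 with $L=C\delta$. If $\|x-y\|<c_1w$, it follows from Taylor's theorem. If $\|x-y\|\ge c_1w$, then (11) gives $|f_0(x)-f_0(y)|\le C\delta\|x-y\|^r$. Every other term of $\partial^\beta(f_0-P_y)(x)$ contains a derivative of some order $j$ with $\max\{1,|\beta|\}\le j\le r-1$. Such a term is at most
$$C\delta w^{r-j}\|x-y\|^{j-|\beta|}\le C\delta\|x-y\|^{r-|\beta|}.$$
Let $f$ be the extension given by Proposition 2.4.

(b) In the variable $z=(x-\bar x)/w$, the iteration on $T_0$ reads $z^+=z-h\nabla g(z)$, with $h:=2\varepsilon/w\le\delta$. For small $\delta_0$, Taylor's theorem gives
$$\|v(z^+)\|^2\le(1-2h)\|v(z)\|^2+Ch^2\le\varrho^2$$
and
$$s(z^+)-s(z)=h\|\nabla s(z)\|^2+O(h^2)\in[0,5h].$$
Starting from $z^0=\Gamma(1)$, the iterates thus remain in $T_0$ for all $k\le(\ell-2)/(5h)$. Since $\nabla f=2\varepsilon\nabla g$ at the corresponding points, (b) follows. □

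It remains to realize $f$ as a merit function and to exclude Newton steps.

**Theorem 6.3.** *Fix $n\ge1$, $r\ge2$ and the parameters of Algorithm 4.1. There are $M,c>0$ such that, for every sufficiently small $\varepsilon>0$, some $F\in\mathcal F_r(4,M)$ and $x^0\in B=[-4,4]^n$ have the following property. For every admissible choice of the $\mu_k$, we have $x^k\in B$ and $\|\nabla\Psi(x^k)\|\ge\varepsilon$ for all*
$$k\le\begin{cases}c\,\varepsilon^{-a},&r\ne n,\\ c\,\varepsilon^{-2}\log^{-n}(1/\varepsilon),&r=n.\end{cases}$$

**Proof.** Put $b:=\sqrt\rho/8$. Fix $\delta\le\delta_0$ so small that every $f$ from Lemma 6.2 has a $1$-Lipschitz gradient and satisfies
$$u(x):=\sqrt{b^2+2f(x)}\in[b/2,2b].$$
Take the largest $m$ with $2\varepsilon\le\delta S_m^{1-r}$, and the corresponding $f$ and $x^0$. Since $S_{m+1}\le CS_m$, we have $w^{r-1}\asymp\varepsilon$.

(a) *The problem.* Let $F_2=\dots=F_n=0$ and
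$$F_1(x):=-\frac{u(x)\,(2x_1+u(x))}{2(x_1+u(x))}\qquad\text{for }x_1\ge\tfrac34.$$
Extend $F_1$ by multiplying this expression by a fixed smooth cutoff in $x_1$ that vanishes for $x_1\le\frac12$. Then $F\in\mathcal F_r(4,M)$, with $M$ independent of $\varepsilon$.

For $x_1\ge\frac34$, we have $x_1+F_1+u>0$ and $(x_1+F_1+u)^2=x_1^2+F_1^2$. Thus, whenever all $x_i\ge\frac34$,
$$\Phi(x)=(u(x),0,\dots,0)^T,\qquad\Psi(x)=\tfrac12b^2+f(x).$$

(b) *The run.* Consider one of the points $x^k$ in Lemma 6.2 (b). For small $\varepsilon$, we have $\|\nabla u(x^k)\|\le12\varepsilon/b\le b^2$, and hence $\|\nabla F_1(x^k)\|\le2$. Also $\mu_k\le\mu_0\le b^2$.

At points of norm at least $1$, the gradients of $\varphi_\mu$ and $\varphi$ differ by at most $\mu$. So the first row of $\Phi'_{\mu_k}(x^k)$ has norm at most $b^2+3\mu_k\le4b^2$. Any solution of the Newton system therefore satisfies $\|d\|\ge1/(8b)\ge1$. It violates (6), since $\|\Phi(x^k)\|^2\le4b^2<\rho$.

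Hence a gradient step is taken. The stepsize $1$ is accepted because $\nabla f$ is $1$-Lipschitz and $\sigma<\frac12$. By induction, the algorithm reproduces the iterates of Lemma 6.2 (b).

(c) *The count.* By (10), the number $2^{mn}w/\varepsilon$ has order $w^{1-n}/\varepsilon$ if $r>n$, order $w^{1-r}/\varepsilon$ if $r<n$, and order $w^{1-n}/(m^n\varepsilon)$ if $r=n$. Substitute $w\asymp\varepsilon^{1/(r-1)}$ and $m\asymp\log(1/\varepsilon)$. □

**Remark 6.4.** The exponent $1$ for polynomials is attained already by constant maps. Let $F\equiv(b,0,\dots,0)^T$ with small $b>0$, and let $x^0=(2,\dots,2)^T$. As long as $1\le x^k_1\le2$, we have
$$b/2\le\|\Phi(x^k)\|\le b,\qquad b^3/10\le\|\nabla\Psi(x^k)\|\le b^3,$$
and the first row of $\Phi'_{\mu_k}(x^k)$ has norm at most $b^2$. So (6) fails, and each step only lowers $x_1$, by at most $b^3$. For $\varepsilon=b^3/10$, this gives $N(\varepsilon)\ge1/(10\varepsilon)$.

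## 7 A Second-Order Variant

Algorithm 4.1 cannot improve on the exponent $1$. We now show that a smoothing method with second derivatives can. The third derivatives of $\Psi_\mu$ are large near points with $x_i=F_i(x)=0$, so we use a trust region that is narrow in the corresponding directions.

Throughout this section, $F\in\mathcal F_r\cap C^2(\mathbb R^n)$ and $r\ge3$. Given $\nu\in(0,1]$, put $\mu:=\nu^2/2$ and $\tau:=\nu^{2/3}$. Let
$$W_i(x):=(x_i,F_i(x))^T,\qquad A_i(x):=W_i'(x),\qquad q_i(x):=\sqrt{\|W_i(x)\|^2+\nu^2},$$
and define
$$\|h\|_x^2:=h^TG(x)h:=\|h\|^2+\sum_{i=1}^nq_i(x)^{-2/3}\|A_i(x)h\|^2.$$
The dual norm is denoted by $\|\cdot\|_x^*$.

**Algorithm 7.1.** *(Smoothing Trust-Region Method)*

**(S.0)** Select $x^0$ and $\nu\in(0,1]$, and put $k:=0$.

**(S.1)** Compute a global minimizer $h^k$ of $\nabla\Psi_\mu(x^k)^Th+\frac12h^T\nabla^2\Psi_\mu(x^k)h$ subject to $\|h\|_{x^k}\le\tau$. Put $y^k:=x^k+h^k$.

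**(S.2)** If $D_k:=\Psi_\mu(x^k)-\Psi_\mu(y^k)<\tau^3$, return $y^k$.

**(S.3)** Pick any $x^{k+1}$ with $\Psi_\mu(x^{k+1})\le\Psi_\mu(y^k)$, increase $k$ by one, and go to (S.1).

Step (S.1) is a standard trust-region subproblem [14]. In (S.3), one may take the better of $y^k$ and the point given by a Jacobian smoothing step.

We shall compare norms in the following way. Let a second norm be built from data $\tilde q_i\ge\nu$ and $\tilde A_i$ with
$$\tilde q_i\le Cq_i,\qquad\|A_i-\tilde A_i\|\le C\nu^{1/3}.\tag{12}$$
Then $q_i^{-1/3}\|A_ih\|\le C\tilde q_i^{-1/3}\|\tilde A_ih\|+C\|h\|$. So the second dual norm is at most $C$ times the first.

**Lemma 7.2.** *If $x^k\in B$, then $\|\nabla\Psi_\mu(y^k)\|^*_{y^k}\le C\max\{D_k,\tau^3\}/\tau$.*

**Proof.** Write $x:=x^k$, $g:=\nabla\Psi_\mu(x)$, $H:=\nabla^2\Psi_\mu(x)$ and $\psi_\nu:=\psi(\cdot,\cdot,\nu)$. Evaluate $W_i,A_i,q_i$ at $x$. For $\|h\|\le1$, the vector
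$$e_i:=\nabla\psi_\nu(W_i+A_ih)-\nabla\psi_\nu(W_i)-\nabla^2\psi_\nu(W_i)A_ih$$
satisfies $\|e_i\|\le C\|A_ih\|$, because $\nabla\psi$ is Lipschitz. It also satisfies $\|e_i\|\le C\|A_ih\|^2/q_i$. For $\|A_ih\|\le q_i/2$ this follows from the bound on the third derivatives of $\psi$, and otherwise from the first estimate.

Expanding $\nabla\Psi_\mu(x+h)=\sum_iA_i(x+h)^T\nabla\psi_\nu(W_i(x+h))$ gives
$$\nabla\Psi_\mu(x+h)-g-Hh=\sum_iA_i^Te_i+O(\|h\|^2).$$
Since $\|A_i^Te_i\|_x^*\le q_i^{1/3}\|e_i\|$, we obtain
$$\|\nabla\Psi_\mu(x+h)-g-Hh\|^*_x\le C\|h\|_x^2.\tag{13}$$

By the optimality conditions for (S.1) [14], there is $\zeta\ge0$ such that $H+\zeta G(x)$ is positive semidefinite, $(H+\zeta G(x))h^k=-g$ and $\zeta(\tau-\|h^k\|_x)=0$. The optimal model value is therefore at most $-\zeta\tau^2/2$. Using (13) and its integrated form, we get
$$D_k\ge\tfrac12\zeta\tau^2-C\tau^3,\qquad\|\nabla\Psi_\mu(y^k)\|_x^*\le\zeta\tau+C\tau^2.$$
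This proves the claim in the norm at $x$.

Finally, $q_i(y^k)\le q_i+q_i^{1/3}\tau+C\tau^2\le Cq_i$ and $\|A_i(y^k)-A_i\|\le C\tau$. Thus (12) allows us to pass to the norm at $y^k$. □

**Theorem 7.3.** *Let $F\in\mathcal F_r\cap C^2(\mathbb R^n)$ with $r\ge3$, and suppose that $B$ contains the level set $\{x\mid\|\Phi(x)\|\le\|\Phi(x^0)\|+2\sqrt n\}$. Put*
$$a_2:=\frac23+\frac{4n}{3(r-1)}.$$
*Then Algorithm 7.1 returns a point $y$ with $\|\nabla\Psi(y)\|\le C\nu$ after at most $C\nu^{-a_2}$ iterations. Running it from $x^0$ with $\nu=1,\frac12,\frac14,\dots$ yields $\|\nabla\Psi(y)\|\le\varepsilon$ after $O(\varepsilon^{-a_2})$ iterations in total.*

**Proof.** The values $\Psi_\mu(x^k)$ decrease, and $\|\Phi_\mu-\Phi\|\le\sqrt n$ by (3). Hence $x^k\in B$ and $y^k\in B^+$.

(a) *The returned point.* At termination, Lemma 7.2 gives $\|\nabla\Psi_\mu(y)\|\le C\nu^{-1/3}\tau^2=C\nu$. By Lemma 2.1, also $\|\nabla\Psi(y)\|\le C\nu$.

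(b) *Nearly stationary values.* Let $s:=\tau^{2/(r-1)}$ and $\omega\ge\tau^2$. We claim that
$$\{\Psi_\mu(y)\mid y\in B^+,\ \|\nabla\Psi_\mu(y)\|_y^*\le\omega\}$$
is covered by $Cs^{-n}$ intervals of length $C\omega s^{2/3}$.

As in Proposition 3.1, consider a cube $Q$ of side at most $s$ and its Taylor polynomial $P$. By (4), the norm built from $P$ satisfies (12). By (5), the gradient of $\Psi_\mu^P$ at the relevant points is therefore at most $C\omega$ in the dual of this norm. This condition defines a semialgebraic family, now with the additional parameter $\nu$.

Apply Proposition 2.3 to the functions $x_i$ and $P_i(x)$. Each ranges over an interval of length $Cs$ on $Q$, and the integral of $|t|^{-1/3}$ over such an interval is at most $Cs^{2/3}$. In the norm built from $P$, each connecting path thus has length at most
$$nKs+\sum_i\Big(\int\frac{|dx_i|}{|x_i|^{1/3}}+\int\frac{|dP_i|}{|P_i|^{1/3}}\Big)\le Cs^{2/3},$$
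where intervals on which a function is constant contribute zero. Hence $\Psi^P_\mu$ varies by at most $C\omega s^{2/3}$ on each piece. By (5) and $s^r\le\omega s$, so does $\Psi_\mu$.

(c) *The count.* Group the nonterminal iterations by $D\le D_k<2D$, where $D=\tau^3,2\tau^3,\dots$. There are at most $C\log(2/\nu)$ groups. Within a group, the values $\Psi_\mu(y^k)$ are at least $D$ apart. By Lemma 7.2, they lie in the set from (b) with $\omega=CD/\tau$.

Since $r\ge3$ implies $\tau\le s^{2/3}$, a group has at most
$$Cs^{-n}(1+s^{2/3}/\tau)\le Cs^{2/3-n}/\tau$$
members. As $s^{2/3}\log(2/\nu)\le C$, the total is at most $Cs^{-n}/\tau=C\nu^{-a_2}$. The last assertion follows by summing over $\nu$. □

## 8 Final Remarks

For $F\in\mathcal F_r$ and $p\le4$, we have replaced the qualitative global convergence theorem of [12] by a bound with the exact worst-case exponent. Since the algorithm is unchanged, its superlinear or quadratic convergence at R-regular solutions [12, Theorem 6.6] remains valid. The second-order variant has an exponent below $1$ once $r>4n+1$.

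These results have limits. The exponent of Algorithm 4.1 drops below $2$ only for $r>n$, and Theorem 6.3 shows that this restriction is necessary. That lower bound concerns Algorithm 4.1, not all algorithms. Apart from Theorem 5.2 (b), our conclusions concern stationarity; a stationary point $x^*$ solves NCP($F$) if, for example, $F'(x^*)$ is a $P_0$-matrix (see [12, Section 5]). We have not tested Algorithm 7.1 numerically, and we do not know whether its exponent is sharp. The logarithmic gap for $r=n$ also remains open.
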